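# Byzantine Distributed Learning with Arbitrarily Heterogeneous Agents: The Trade-off between Honest Majority and Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some agents are Byzantine and the honest agents hold unrelated data, the honest average loss cannot be minimized. Su and Vaidya therefore proposed minimizing some convex combination of the honest losses, and solved this problem for a scalar parameter. We determine how many gradient rounds it takes in dimension $d$. Consider $N$ agents, at most $b$ of them faulty, and smooth strongly convex losses with a fixed condition number. Reaching accuracy $\epsilon$ in every execution takes
$$(1/\epsilon)^{\widetilde\Theta\left(d/\log^2(N/b)\right)}$$
rounds as $\epsilon\to0$. The upper and lower exponents differ by a factor $O(\log^2 d)$ throughout the range $d^{C}\le N/b\le 2^{cd}$, where the lower bound assumes $b>d\log_2(17d)$. In particular, the number of rounds becomes polynomial in $d$ and $1/\epsilon$ at $N/b=2^{\widetilde\Theta(\sqrt d)}$. The algorithm shares two features with a mechanism that Chen and Wang introduced for self-interested agents: it monitors second-order differences and responds with pairwise, budget-balanced transfers. Here the transfers are made in aggregation weight.

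## I. Introduction

In distributed learning, agents train a common model by exchanging gradients of their own losses. A Byzantine agent may report anything, and when data are heterogeneous it cannot be told apart from an honest agent with unusual data. Su and Vaidya [1] showed that the honest average cannot then be minimized. They asked instead for a minimizer of *some* convex combination of the honest losses. Such a model is Pareto optimal for the honest agents, and the requirement makes sense without any assumption relating their data.

For a scalar parameter, simple gradient methods meet this requirement [1], [2]. The multi-dimensional case is described in [3] as largely open. Querying a fine grid reveals every honest gradient to accuracy $\epsilon$, but costs on the order of $\epsilon^{-d}$ rounds. This paper asks how much of that cost is necessary, and how it falls as the honest majority grows.

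### A. Related literature

**Byzantine optimization with vector parameters.** The methods of [3] converge to a bounded region containing the honest minimizer. Exact and approximate recovery are possible when the honest losses are redundant [5], [6]. Robust aggregation under bounded gradient dissimilarity reaches an error floor that is now well understood [7]–[9]. None of these results gives an arbitrarily accurate minimizer of an honest combination for unrelated losses.

**Deep points.** For losses $\frac12\|x-p_i\|^2$, the problem is Byzantine vector consensus, which requires $N>(d+1)b$ [10]. For general losses, suitable points exist by the fixed-point arguments used for supermajority voting [11] and tangent depth [12]. Lemma 5 below is such an argument. It gives no efficient way to find the point.

**Second-order differences.** Chen and Wang [4] use the second-order difference of an agent's iterates to detect manipulation. Up to stepsize and consensus terms, this is the change in the agent's reported gradient. Neighbors exchange budget-balanced payments based on it, with the aim of keeping the cumulative gain from manipulation finite. Malicious agents are excluded from their model. Gradient differences are also filtered or clipped in [13], [14].

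**Other tools.** We use averaging in groups as in [7], certificates of depth as in [15], and a maximum-volume basis as in [16]. The lower bound reduces from the Brouwer problem of [17]. Nesting fixed-point instances at decreasing scales resembles the construction for approximate Sperner problems in [18].

*Table I. Guarantees under Byzantine gradient manipulation.*

| Work | Dimension | Relation among honest losses | Guarantee |
|---|---|---|---|
| [1], [2] | 1 | none | minimizer of an honest combination |
| [3] | any | none | bounded region |
| [5], [6] | any | redundancy | error set by the redundancy |
| [7]–[9] | any | bounded dissimilarity | error floor |
| This paper | any | none | honest combination to any accuracy, with a nearly optimal exponent |

### B. Contributions

- For every integer $k\ge1$, we give an algorithm that takes $(1/\epsilon)^{O(d/k^2)}$ rounds, up to logarithmic factors, once $N/b\ge (2d)^{O(k)}$ (Theorem 1). The implied constants depend on the condition number.
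- We prove that every deterministic algorithm needs $(1/\epsilon)^{\Omega(d/\log^2(N/b))}$ rounds, already for condition number 2 (Theorem 2).
- Together these results locate the threshold for a polynomial number of rounds at $N/b=2^{\widetilde\Theta(\sqrt d)}$ (Corollary 1). No honest majority polynomial in $d$ is enough.

Section II formulates the problem and Section III describes the algorithm. Section IV states the bounds and Section V concludes. All proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\Pi_E$ is the orthogonal projection onto a subspace $E$, and $\Delta(S)$ is the set of probability vectors supported on $S$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

## II. Problem Formulation and Preliminaries

### A. Distributed learning with Byzantine agents

There are $N$ agents. An unknown set $H\subseteq[N]$ with $|H|\ge N-b$ is honest, where $b\ge1$. Each honest agent holds a loss $f_i:\mathbb R^d\to\mathbb R$.

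**Assumption 1.** Every honest $f_i$ is $1$-smooth and $\mu$-strongly convex, and $\|\nabla f_i(0)\|\le1$. We write $\kappa=1/\mu$.

The two unit constants only fix the scale. In round $t$, the algorithm chooses a point $x_t$ and each agent $i$ broadcasts a vector $m_{i,t}$. Honest agents send $\nabla f_i(x_t)$. The others may collude and send anything. If $N>3b$, broadcast can be implemented on a complete synchronous network [19]. All honest agents can then run the algorithm identically, without a server.

**Definition 1 ($\epsilon$-valid model).** A point $x$ is $\epsilon$-valid if $\|\sum_i w_i\nabla f_i(x)\|\le\epsilon$ for some $w\in\Delta(H)$.

Such a point is within $\kappa\epsilon$ of the minimizer of $\sum_iw_if_i$. The case $d=1$, $\epsilon=0$ is Problem 2 of [1]. As there, the guarantee must hold in every execution.

Let $\mathcal T(\epsilon)$ be the least worst-case number of rounds of a deterministic algorithm that always outputs an $\epsilon$-valid point. Computation between rounds is not counted.

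### B. Motivating examples

Take $f_i(x)=\frac12\|x-p_i\|^2$, so that the valid points form the convex hull of the honest $p_i$.

If all honest $p_i$ are $0$ and the faulty agents pretend to hold a common unit vector, averaging misses this hull by $b/N$. If the $p_i$ are split equally among the three basis vectors of $\mathbb R^3$, descent with the coordinatewise median converges to $0$. This misses the hull by $1/\sqrt3$ although nobody lies.

In these examples a centerpoint of the $p_i$ solves the problem, because the gradients translate rigidly as $x$ moves. For general losses their configuration changes shape with $x$, and moving toward its center can displace that center.

### C. Coalition framework

We describe the algorithm as if every agent answered according to a fixed field $F_i:\mathbb R^d\to\mathbb R^d$ with
$$\|F_i(0)\|\le1,\qquad x\mapsto F_i(x)-x\ \text{ is $(1-\mu)$-Lipschitz},\tag{1}$$
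and $F_i=\nabla f_i$ for $i\in H$. Honest gradients satisfy (1), because $\frac12\|x\|^2-f_i$ is convex and $(1-\mu)$-smooth. Lemma 1 will justify this viewpoint for faulty agents.

**Definition 2 (Coalition).** Let $X$ be a convex subset of a translate of a subspace $E$. A coalition consists of a set $S\subseteq[N]$ of members and weights $w(x)\in\Delta(S)$, for $x\in X$, that are computed by a known rule from the reports at $x$. Its field
$$g(x)=\sum_iw_i(x)F_i(x)$$
must lie in $E$. The coalition is *honest* if $S\subseteq H$. It is *$\eta$-regular* if $g-\Pi_E\sum_i\bar w_iF_i$ is $\eta$-Lipschitz on $X$ for some constant $\bar w\in\Delta(S)$.

A *blend* is a convex combination of coalitions with constant positive coefficients. Its members are all the members of those coalitions. A blend of $\eta$-regular coalitions is $\eta$-regular.

A *population* $Q$ is a finitely supported probability distribution on coalitions. Its *load* is $\max_iQ(i\in S)$. We write
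$$G_Q(x)=\mathbb E_Q[g(x)],\qquad \sigma_Q(x)=\big(\mathbb E_Q\|g(x)\|^2\big)^{1/2}.$$
If the load is at most $1/(2b)$, then honest coalitions have probability at least $1/2$.

We use the constants
$$\tau=\frac{\mu^2}{100},\quad D=300\kappa^4,\quad \nu=\frac{\tau}{2d},\quad \alpha=\frac{\tau\nu}{72\kappa d^2},\quad \gamma=\frac{\nu\alpha}{20D},$$
$$M=\big\lceil 2(d+1)(34\kappa/\gamma)^2\big\rceil,\quad \Lambda=2(d+1)^2,\quad \Gamma=2(d+1)M\Lambda .$$
Both $1/\gamma$ and $\Gamma$ are at most $(2\kappa d)^{C}$.

**Definition 3 (State and pool).** A state $(x_0,E,s,\ell,P)$ has domain
$$X=\{x\in x_0+E:\|x-x_0\|\le Ds\}.$$
Here $P$ is a population of load at most $\ell$. Its coalitions satisfy $\|g(x_0)\|\le s$ and are $\eta$-regular on $X$ with $\eta=\tau(d-\dim E)/d$. A *pool* is a population of blends of coalitions of $P$ whose load is at most $\Lambda\ell$.

The population $P$ is a pool, and mixtures of pools are pools. The initial state has $x_0=0$, $E=\mathbb R^d$, $s=1$, $\ell=1/N$, and $P$ uniform on the single agents. The goal is to reach $s\le\epsilon$ or $E=\{0\}$ while keeping $\ell\le1/(2b)$.

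## III. Transfer Mechanism Design for Byzantine Gradient Descent

### A. Auditing second-order differences

The second-order difference of agent $i$'s accumulated reports $\sum_{u\le t}m_{i,u}$ is $m_{i,t}-m_{i,t-1}$. For an honest agent its size is controlled by $\|x_t-x_{t-1}\|$, however unusual that agent's data are. We enforce this control between all pairs of rounds.

> **Mechanism 1 (Audit).** The first query is the origin, and each report there is projected onto the unit ball. Every later report $m_{i,t}$ is replaced by its projection onto
> $$\bigcap_{u<t}\big\{m:\ \|(m-m_{i,u})-(x_t-x_u)\|\le(1-\mu)\|x_t-x_u\|\big\}.$$

**Lemma 1.** *Mechanism 1 is well defined and never changes an honest report. Suppose that a deterministic algorithm outputs an $\epsilon$-valid point within $T$ rounds whenever the agents answer according to fixed fields as in (1). Then, with Mechanism 1, it does so against arbitrary Byzantine agents.*

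*Proof.* See Appendix A.

### B. Pairwise transfers of weight

The procedure $\mathrm{Settle}(Q,x,a)$ repeats $x\leftarrow x-G_Q(x)$ until $\|G_Q(x)\|\le a$, and returns $x$. Each step takes one round.

For a given state, a *node at scale* $r\in(0,8\kappa^2s]$ is a pair $(x,Q)$, where $x\in x_0+E$ and $Q$ is a pool, such that
$$\|x-x_0\|\le258\kappa^4s,\qquad \|G_Q(x)\|\le\gamma r,\qquad \sigma_Q(x)\le32\kappa r.\tag{2}$$

When pools pull in $n$ independent directions, weight can be traded among them so that the pull in those directions cancels permanently.

> **Mechanism 2 (Transfers).**
>
> **Input:** a node $(x,Q_0)$ at scale $r$, and pools $Q_1,\dots,Q_n$ with $\sigma_{Q_l}(x)\le r$. Their means $z_l=G_{Q_l}(x)$ must satisfy
> $$\Big\|\sum_{l=1}^np_lz_l\Big\|\ge\nu r\|p\|_1\quad\text{for all }p\in\mathbb R^n.\tag{3}$$
>
> 1. Set $U=\mathrm{span}(z_1,\dots,z_n)$, $E'=E\cap U^\perp$, $s'=4\gamma r$, and
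> $$x'=\mathrm{Settle}\Big((1-n\alpha)Q_0+\alpha\sum_{l\ge1}Q_l,\ x,\ \gamma r\Big).$$
> 2. For $0\le l\le n$, let $g_l$ be the uniform blend of $M$ independent draws from $Q_l$. Condition on $\|g_l(x')-G_{Q_l}(x')\|\le\gamma r$ for every $l$.
> 3. Merge $g_0,\dots,g_n$ into one coalition, starting from $\bar g=(1-n\alpha)g_0+\alpha\sum_{l\ge1}g_l$. At a point $y$, coalition $0$ transfers weight $p_l(y)$ to coalition $l$, which gives the field
> $$h(y)=\bar g(y)+\sum_{l\ge1}p_l(y)\big(g_l(y)-g_0(y)\big).$$
> The transfers, which may be negative, are determined by $\Pi_Uh(y)=0$.
>
> **Output:** $(x',E',s',\Gamma\ell,P')$, where $P'$ is the law of the merged coalition.

The algorithm stores the whole law $P'$, so nothing is sampled. As in [4], transfers are pairwise and budget-balanced. From one round to the next they change only in response to the second-order differences of the reports; see (8). Since the audit bounds those differences, the cumulative net transfer will never exceed the initial stake $\alpha$.

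### C. The search

If no $n$ independent directions are available, the possible descent directions lie close to a subspace of dimension less than $n$. We can then afford to try all of them.

> **Algorithm 1 (One phase).**
>
> **Input:** a state, an integer $n\ge1$, and $R\ge8\kappa$.
>
> Set $\beta=\mu/4$, $r_t=8\kappa^2s(1-\mu^2/32)^t$, and $T=\lceil32\kappa^2\ln(512\kappa^3R)\rceil$. Explore a tree in breadth-first order from the root $(\mathrm{Settle}(P,x_0,\gamma r_0),P)$. At a vertex $(x,Q)$ of depth $t$:
>
> 1. If $t=T$, let $P'$ be $Q$ conditioned on $\|g(x)\|\le s/R$. **Return** $(x,E,s/R,\Gamma\ell,P')$.
> 2. Form $\mathcal C=\{G_{Q'}(x):Q'\text{ a pool},\ \sigma_{Q'}(x)\le r_t\}$ from the reports at $x$.
> 3. Suppose that no subspace of dimension less than $n$ is within $\tau r_t$ of every point of $\mathcal C$. Choose $z_1,\dots,z_n\in\mathcal C$ satisfying (3) with $r=r_t$. **Return** the output of Mechanism 2 on $(x,Q)$ and the pools that produce them.
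> 4. Otherwise choose a maximal subset of $\mathcal C$ with pairwise distances greater than $4\tau r_t$. For each of its points, take a pool $Q'$ producing it and set $Q^+=(1-\beta)Q+\beta Q'$. Add the child $(\mathrm{Settle}(Q^+,x,\gamma r_{t+1}),Q^+)$.

All choices are made by fixed rules. The full algorithm repeats phases until $s\le\epsilon$ or $E=\{0\}$, and then outputs the center $x_0$ of the current state.

## IV. Convergence Rate and Lower-Bound Analysis

### A. Convergence rate analysis

We first show that transfers remove dimensions, and then that every phase makes progress.

**Lemma 2.** *Mechanism 2 outputs a state with $\dim E'=\dim E-n$ and $s'\le s/(8\kappa)$. Throughout the new domain, the transfers are uniquely defined and satisfy $\|p(y)\|_1\le\alpha$.*

*Proof.* See Appendix C.

**Lemma 3.** *If $b\ell\le1/2$, then Algorithm 1 returns a state with load bound $\Gamma\ell$. Either it divides $s$ by $R$, or it lowers $\dim E$ by $n$ and divides $s$ by at least $8\kappa$. It uses at most*
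$$C\kappa^3\log(2\kappa d)\,\ln R\cdot R^{\,129\kappa^2\ln(101\kappa^2)\,(n-1)}$$
*rounds.*

*Proof.* See Appendix D.

**Theorem 1 (Upper bound).** *Let $k\ge1$ be an integer and $\epsilon\in(0,1)$. Suppose that $N\ge2b\,\Gamma^{2k}$, which holds when $N/b\ge(2\kappa d)^{Ck}$. Under Assumption 1,*
$$\mathcal T(\epsilon)\le C\kappa^3\log(2\kappa d)\log(8\kappa/\epsilon)\cdot(1/\epsilon)^{129\kappa^2\ln(101\kappa^2)\,d/k^2}.$$
*The output is $\epsilon$-valid with weights that are all at most $2\Gamma^{2k}/N$.*

*Proof.* See Appendix E.

The honest majority pays for $2k$ phases. Each phase must deliver either a $1/k$ share of the dimensions or a $1/k$ share of the digits of accuracy. The search is exponential in the product of these shares, which explains the exponent $d/k^2$.

### B. Lower-bound analysis

**Theorem 2 (Lower bound).** *Let $\kappa\ge2$, $N\ge2b$, $b>d\log_2(17d)$, and $k=\lceil11\ln(6N/b)\rceil$. If $d\ge3k$ and $0<\epsilon\le(2d)^{-Ck^2}$, then*
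$$\mathcal T(\epsilon)\ge(1/\epsilon)^{d/(16k^2)}.$$

*Proof.* See Appendix F.

In the hard instance, every agent reports gradients of a fixed loss satisfying Assumption 1. No stronger audit can therefore help.

**Corollary 1.** *Fix $\kappa\ge2$, and let $b>d\log_2(17d)$ and $N\ge2b$.*

*(i) If $(2\kappa d)^C\le N/b\le2^{cd}$, then for all sufficiently small $\epsilon$,*
$$\frac{c\,d}{\log^2(N/b)}\le\frac{\log\mathcal T(\epsilon)}{\log(1/\epsilon)}\le\frac{C\kappa^2\log(2\kappa)\,d\log^2(2\kappa d)}{\log^2(N/b)}.$$

*(ii) If $\log(N/b)\ge C\sqrt d\log(2\kappa d)$, then $\mathcal T(\epsilon)$ is bounded by a polynomial in $d$ and $1/\epsilon$. Along any sequence with $d\to\infty$ and $\log(N/b)=o(\sqrt d)$, it is not.*

*Proof.* See Appendix G.

**Remark 1.** The bounds leave a factor $O(\log^2d)$ in the exponent, and they do not determine its dependence on $\kappa$. They concern exact gradients and count only rounds. Algorithm 1 is not claimed to be computationally efficient. The requirement of correctness in every execution also matters: against a fixed faulty set, following one random agent succeeds with probability at least $1-b/N$.

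## V. Conclusion

For a fixed condition number, we have determined the convergence exponent of the vector Su–Vaidya problem up to a factor $O(\log^2 d)$. Polynomially many rounds suffice only once the honest majority reaches $2^{\widetilde\Theta(\sqrt d)}$. The upper bound shows that second-order differences and budget-balanced transfers of weight are useful against agents who are indifferent to payment. The audit ties each agent to a fixed field, and the transfers remove the directions in which agents disagree.

## Appendix

### A. Proof of Lemma 1

Kirszbraun's theorem [20] states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

By induction, the accepted reports of agent $i$ make $x_u\mapsto m_{i,u}-x_u$ a $(1-\mu)$-Lipschitz map on the points queried so far. Its extension gives a field $F_i$ that satisfies (1) and matches those reports. The closed convex set in Mechanism 1 contains $F_i(x_t)$, so it is nonempty. Honest reports already lie in it.

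Now consider an execution up to its termination or up to round $T$, whichever comes first. Choose such fields for the faulty agents. The algorithm is deterministic, so it behaves identically on these fixed fields. It has therefore stopped with an $\epsilon$-valid output. ∎

### B. Auxiliary lemmas

Fix a state with domain $X$.

**Lemma 4.** *Let $g$ be the field of a blend of coalitions of $P$. For $x,x'\in X$, put $\delta=x'-x$ and $\Delta g=g(x')-g(x)$. Then*
$$\|\Delta g-\delta\|\le(1-\tfrac\mu2)\|\delta\|,\qquad \|\Delta g\|\le2\|\delta\|,\qquad 2\langle\Delta g,\delta\rangle\ge\|\Delta g\|^2+\tfrac\mu2\|\delta\|^2.\tag{4}$$
*For a pool $Q$, the field $G_Q$ satisfies (4) and $\sigma_Q$ is 2-Lipschitz. If the ball of radius $2\kappa\|G_Q(x)\|$ around $x$ in $x_0+E$ lies in $X$, then Settle stays in that ball. Each step multiplies $\|G_Q\|$ by at most $1-\mu/2$.*

*Proof.* Since $\delta\in E$, the first inequality follows from (1) and regularity with $\eta\le\tau\le\mu/2$. The triangle inequality gives the second, and squaring the first gives the third.

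The field $G_Q$ is that of a blend. The claim about $\sigma_Q$ follows from Minkowski's inequality.

For a step $\delta=-G_Q(x)$, we have $G_Q(x+\delta)=\Delta G_Q-\delta$. Its norm is at most $(1-\mu/2)\|G_Q(x)\|$. The step lengths therefore sum to at most $2\kappa\|G_Q(x)\|$. ∎

The next lemma provides a target for the search. The algorithm does not know this target.

**Lemma 5.** *If $b\ell\le1/2$, there are a point $y^*\in X$ with $\|y^*-x_0\|\le2\kappa s$ and a pool $Q^*$ of honest coalitions whose fields all vanish at $y^*$.*

*Proof.* Let $\mathcal H$ be the set of honest coalitions of $P$, so that $P(\mathcal H)\ge1/2$. Define
$$Z(x)=\bigcap_{A\subseteq\mathcal H:\ P(A)<1/(2d+2)}\mathrm{conv}\{g_a(x):a\in\mathcal H\setminus A\}.$$
Any $d+1$ of the sets $A$ have total probability less than $1/2$, so some $a\in\mathcal H$ avoids them all. By Helly's theorem, $Z(x)$ is nonempty. It is compact and convex, and $Z$ has a closed graph.

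If $x\in X$ and $\|x-x_0\|\le2\kappa s$, then (4) gives
$$\|x-g_a(x)-x_0\|\le(1-\mu/2)\,2\kappa s+s=2\kappa s.$$
So $x\mapsto x-Z(x)$ maps this ball into itself. Kakutani's theorem gives a point $y^*$ with $0\in Z(y^*)$.

Give each $a\in\mathcal H$ the capacity $P(a)$. Repeat the following step while the coalitions with zero remaining capacity have $P$-probability less than $1/(2d+2)$. By Carathéodory's theorem, some blend of at most $d+1$ of the other honest coalitions vanishes at $y^*$. Assign it a mass equal to the smallest of their remaining capacities, and subtract that mass from each of them.

Each step exhausts a coalition, so the process ends. At that time at least $1/(2d+2)$ of the capacity has been used, so the total assigned mass is at least $1/\Lambda$. The blends containing a given agent $i$ have mass at most $P(i\in S)\le\ell$. Normalizing the masses gives $Q^*$. ∎

### C. Proof of Lemma 2

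*1) The new domain.* The mixture in step 1 has mean of norm at most $\gamma r+n\alpha r\le2d\alpha r$ at $x$. By Lemma 4,
$$\|x'-x\|\le4\kappa d\alpha r\le r.$$
The new domain $X'$ has radius $Ds'=4D\gamma r\le r$. All points involved are within $258\kappa^4s+2r\le Ds$ of $x_0$, so they lie in $X$. Also $s'\le32\kappa^2\gamma s\le s/(8\kappa)$, and (3) gives $\dim U=n$.

*2) The load.* For every $l$ we have $\sigma_{Q_l}(x')\le34\kappa r$. By Chebyshev's inequality, the event in step 2 fails with probability at most $(d+1)(34\kappa)^2/(M\gamma^2)\le1/2$. A given agent appears in one of the $(n+1)M$ draws with probability at most $(d+1)M\Lambda\ell$. After conditioning, the load is at most $\Gamma\ell$.

*3) The transfers.* Fix a tuple satisfying that event. Then $\|\bar g(x')\|\le2\gamma r$. For $y\in X'$, (4) gives
$$\|\bar g(y)\|\le2\gamma r+8D\gamma r\le10D\gamma r.\tag{5}$$
For $0\le l\le n$, passing through $g_l(x')$ and $G_{Q_l}(x')$ gives
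$$\|g_l(y)-G_{Q_l}(x)\|\le(8D\gamma+\gamma+8\kappa d\alpha)r.$$
Since $\|G_{Q_0}(x)\|\le\gamma r$ and $19D\gamma\le\alpha$, it follows that for $l\ge1$,
$$\|g_l(y)-g_0(y)-z_l\|\le\omega r,\qquad \omega:=17\kappa d\alpha\le\nu/2.\tag{6}$$

Let $J(y)$ be the matrix with columns $g_l(y)-g_0(y)$. The vectors $z_l$ lie in $U$, so (3) and (6) imply
$$\|\Pi_UJ(y)p\|\ge\tfrac{\nu r}{2}\|p\|_1,\qquad \|\Pi_{E'}J(y)p\|\le\omega r\|p\|_1.\tag{7}$$
Thus $\Pi_UJ(y):\mathbb R^n\to U$ is invertible, and $p(y)$ is uniquely defined. By (5) and (7),
$$\|p(y)\|_1\le20D\gamma/\nu=\alpha.$$

The weights $\alpha+p_l(y)$ and $1-n\alpha-\sum_lp_l(y)$ are therefore nonnegative, and they sum to one. So $h$ is the field of a coalition with values in $E'$, and
$$h=\Pi_{E'}\bar g+\Pi_{E'}Jp.$$
At $x'$ we have $\|p(x')\|_1\le4\gamma/\nu$. Hence $\|h(x')\|\le2\gamma r+4\omega\gamma r/\nu\le s'$.

*4) Regularity.* Let $y,y'\in X'$, $p=p(y)$, and $p'=p(y')$. Subtracting the defining equations gives
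$$\Pi_UJ(y)(p-p')=-\Pi_U\big[\bar g(y)-\bar g(y')+(J(y)-J(y'))p'\big].\tag{8}$$
The bracket is the increment of the blend whose coefficients are frozen at $y'$. By (4), its norm is at most $2\|y-y'\|$. By (7),
$$\|p-p'\|_1\le\frac{4\|y-y'\|}{\nu r}.$$
The columns of $J$ are 4-Lipschitz, so
$$\|\Pi_{E'}(J(y)p-J(y')p')\|\le\Big(\frac{4\omega}{\nu}+4\alpha\Big)\|y-y'\|\le\frac{72\kappa d\alpha}{\nu}\|y-y'\|=\frac\tau d\|y-y'\|.$$
Since $\bar g$ is $\eta$-regular, $h$ is $(\eta+\tau/d)$-regular with respect to $E'$. This meets Definition 3 because $n\ge1$. ∎

### D. Proof of Lemma 3

*1) Every vertex of depth $t$ is a node at scale $r_t$.* The root is within $2\kappa s$ of $x_0$, and there $\sigma_P\le s+4\kappa s\le32\kappa r_0$.

Let $(x^+,Q^+)$ be a child of a node $(x,Q)$, and write $r=r_t$. Then $\|G_{Q^+}(x)\|\le(\gamma+\beta)r\le2\beta r$. So Settle moves by at most $4\kappa\beta r=r$. Every point visited along a branch is therefore within
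$$2\kappa s+\sum_tr_t\le258\kappa^4s$$
of $x_0$.

With $A=32\kappa$, Lemma 4 gives
$$\sigma_{Q^+}(x^+)\le r\sqrt{(1-\beta)A^2+\beta}+2r\le Ar\Big(1-\frac{3\mu}{32}\Big)+2r=Ar\Big(1-\frac{\mu}{32}\Big)\le Ar_{t+1}.$$
The middle condition of (2) is the stopping rule of Settle.

*2) Both return steps produce states.* At depth $T$ we have $\sigma_Q(x)\le32\kappa r_T\le s/(2R)$. By Markov's inequality, the event in step 1 has probability at least $3/4$. The new load is thus at most $\frac43\Lambda\ell\le\Gamma\ell$. The new domain lies in $X$ because $258\kappa^4+D/8\le D$.

In step 3, the bounded set $\mathcal C$ spans at least $n$ dimensions. Choose $z_1,\dots,z_n\in\mathcal C$ whose parallelepiped has at least half the supremal $n$-dimensional volume. For each $l$, some point of $\mathcal C$ is farther than $\tau r_t$ from the span of the other $n-1$ vectors. Substituting that point for $z_l$ can at most double the volume. So $z_l$ is at distance at least $\tau r_t/2$ from that span. Hence
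$$\Big\|\sum_lp_lz_l\Big\|\ge\frac{\tau r_t}{2}\|p\|_\infty\ge\nu r_t\|p\|_1.$$
This is (3), and Lemma 2 applies.

*3) The search returns.* Suppose that step 3 never returns. We show that the tree reaches depth $T$.

Take $y^*$ and $Q^*$ from Lemma 5. Since $Q^*$ is honest and regular, $G_{Q^*}-\Pi_E\nabla f$ is $\tau$-Lipschitz on $X$ for some convex combination $f$ of honest losses. On $x_0+E$, define
$$\phi(x)=f(x)-f(y^*)-\langle\nabla f(y^*),x-y^*\rangle,$$
and let $\nabla\phi$ denote its gradient along $E$. Then $\phi$ is 1-smooth. Strong convexity and $G_{Q^*}(y^*)=0$ give, for $x\in X$,
$$\tfrac\mu2\|x-y^*\|^2\le\phi(x)\le\tfrac1{2\mu}\|\nabla\phi(x)\|^2,\qquad \|G_{Q^*}(x)-\nabla\phi(x)\|\le\tau\|x-y^*\|.\tag{9}$$

Call a node of depth $t$ *good* if $\phi(x)\le\mu r_t^2/8$. The root is good, since there $\phi\le\frac12(4\kappa s)^2\le\mu r_0^2/8$.

Let $(x,Q)$ be good with $t<T$, and write $r=r_t$. By (9), $\|x-y^*\|\le r/2$. Hence $\sigma_{Q^*}(x)\le r$, so $G_{Q^*}(x)\in\mathcal C$. By maximality, step 4 uses a point $z$ within $4\tau r$ of $G_{Q^*}(x)$. Let $(x^+,Q^+)$ be the corresponding child, and put
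$$\delta=x^+-x,\qquad u=\nabla\phi(x),\qquad v=\frac{G_{Q^+}(x)-G_{Q^+}(x^+)}{\beta}.$$
Then $\|v-z\|\le2\gamma r/\beta\le\tau r$. Together with (9), this gives $\xi:=\|u-v\|\le6\tau r$.

The last inequality of (4), with $\beta=\mu/4$, reads
$$\langle v,\delta\rangle\le-\tfrac\mu8\|v\|^2-\|\delta\|^2.$$
Also $\|v\|^2\ge\frac12\|u\|^2-\xi^2\ge\mu\phi(x)-\xi^2$. Smoothness now yields
$$\phi(x^+)\le\phi(x)-\tfrac\mu8\|v\|^2-\tfrac12\|\delta\|^2+\xi\|\delta\|\le\Big(1-\frac{\mu^2}{8}\Big)\phi(x)+\xi^2.$$
Since $\xi^2\le36\tau^2r^2\le\mu^3r^2/128$, we obtain
$$\phi(x^+)\le\Big(1-\frac{\mu^2}{16}\Big)\frac{\mu r^2}{8}\le\frac{\mu r_{t+1}^2}{8}.$$
So the child is good, and by induction the tree reaches depth $T$.

*4) Rounds.* Project the points chosen in step 4 onto the approximating subspace. The projections have norm at most $r_t$ and pairwise distances greater than $2\tau r_t$. By comparing volumes, a vertex has at most
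$$B=(1+1/\tau)^{n-1}\le(101\kappa^2)^{n-1}$$
children. There are thus at most $(T+2)B^T$ calls to Settle.

Each call needs to reduce a norm by a factor of at most $1/\gamma$, which takes $O(\kappa\log(2\kappa d))$ rounds. Finally, $R\ge8\kappa$ gives $T\le129\kappa^2\ln R$. ∎

### E. Proof of Theorem 1

By Lemma 1 we may assume fixed fields. We distinguish two cases.

(i) If $\epsilon^{-1/k}\ge8\kappa$, take $R=\epsilon^{-1/k}$ and $n=\lfloor d/k\rfloor+1$. After $k$ phases that divide $s$ by $R$, we have $s\le\epsilon$. Fewer than $k$ phases can lower the dimension, since $kn>d$.

(ii) Otherwise take $R=8\kappa$ and $n=1$. Every phase divides $s$ by at least $R$, so $\lceil\ln(1/\epsilon)/\ln R\rceil\le k$ phases suffice.

In both cases at most $2k$ phases are needed. Throughout them $\ell\le\Gamma^{2k}/N\le1/(2b)$, so Lemma 3 applies. The number of phases times $\ln R$ is at most $2\ln(8\kappa/\epsilon)$, and $R^{n-1}\le\epsilon^{-d/k^2}$. Summing the bound of Lemma 3 gives the stated number of rounds.

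In the final state, every coalition has $\|g(x_0)\|\le\epsilon$, and honest coalitions have probability at least $1/2$. Let $w$ be the mean of their weight vectors at $x_0$, conditional on being honest. Then $w\in\Delta(H)$, $\|\sum_iw_i\nabla f_i(x_0)\|\le\epsilon$, and $w_i\le2\ell\le2\Gamma^{2k}/N$. ∎

### F. Proof of Theorem 2

The auxiliary notation in this subsection is independent of the earlier sections. We use the following result.

**Theorem (Hirsch, Papadimitriou and Vavasis [17]).** *There are absolute constants $L_0$ and $c_0\in(0,1)$ with the following property. Let $n\ge3$ and $0<\delta\le c_0$. Suppose that a deterministic algorithm finds a point $y$ with $\|y-\Phi(y)\|_\infty\le\delta$ for every map $\Phi:[0,1]^n\to[0,1]^n$ that is $L_0$-Lipschitz in $\|\cdot\|_\infty$. Then it evaluates $\Phi$ at least $(c_0/\delta)^{n-2}$ times in the worst case.*

We divide the coordinates into $k$ blocks. Each block identifies a smaller set of agents on which any valid combination must put weight. Unless some block encodes an approximate fixed point, the last set has at most $b$ agents, all of whom could be faulty.

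*1) Parameters.* For a large absolute constant $C_1$, put
$$n=\lfloor d/k\rfloor\ge3,\quad \lambda=\epsilon^{1/(k+1)},\quad \rho=(24\sqrt d)^{-k},\quad h=C_1d^2\lambda,\quad \delta=\frac{16(1+L_0)nh}{\rho}.$$
Then $\delta\le\lambda(2d)^{C_2k}$. If the constant in the hypothesis on $\epsilon$ is large enough, it follows that
$$\delta\le\frac{c_0\sqrt\lambda}{16d}.\tag{10}$$
In particular, $\lambda\le h\le\rho/16$.

*2) Sign vectors.* We claim that there are $s_{ij}\in\{\pm1\}^n$, for $i\in[N]$ and $j\in[k]$, such that for all unit vectors $u_1,\dots,u_k$,
$$\#\{i:\langle u_j,s_{ij}\rangle\ge-3/8\ \text{ for all }j\}\le b.\tag{11}$$

Choose the signs independently and uniformly. For a unit vector $u$, the variable $Y=\langle u,s_{ij}\rangle$ is symmetric, with $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. The Paley–Zygmund inequality gives $\Pr(Y<-1/2)\ge3/32$.

For fixed $u_1,\dots,u_k$, the count in (11) with threshold $-1/2$ is therefore binomial, with mean at most $N(29/32)^k\le b/6$. By the Chernoff bound, it reaches $b$ with probability at most $2^{-b}$.

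The unit sphere has a $1/(8\sqrt n)$-net of size at most $(17d)^n$. There are at most $(17d)^d<2^b$ tuples of net points, so some choice of signs works for all of them. Moving to a nearest net point changes each inner product by at most $1/8$. This proves (11).

*3) The losses.* Given $\Phi$, let $\pi$ be coordinatewise clamping to $[0,1]^n$, and define
$$V(y)=y-\rho\,\Phi(\pi(y/\rho)),\qquad u(y)=V(y)/\|V(y)\|.$$
Where $V(y)=0$, let $u(y)$ be a fixed unit vector. Since $\|y-V(y)\|\le\rho\sqrt n$,
$$\langle u(y),y\rangle\ge-\rho\sqrt n\quad\text{for all }y.\tag{12}$$

Fix a smooth function $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{p\in\mathbb Z}\psi(t-p)=1$. For $z\in h\mathbb Z^n$, let $\psi_z(y)=\prod_{q=1}^n\psi((y_q-z_q)/h)$. Set
$$a_{ij}(y)=\sum_z\psi_z(y)\,\mathbf 1\big[\langle u(z),s_{ij}\rangle\ge-1/4\big]\in[0,1].$$
The first and second partial derivatives of $a_{ij}$ are bounded by $C/h$ and $C/h^2$. Its value and gradient at $y$ depend only on the at most $2^n$ grid points with $\|y-z\|_\infty<h$.

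Let $\chi$ be the odd function whose derivative equals $1$ on $[0,2]$, equals $\cos^2\big(\tfrac{\pi}{24}(t-2)\big)$ on $[2,14]$, and vanishes afterwards. It is $C^2$, with $|\chi|\le8$, $|\chi'|\le1$, and $|\chi''|\le1/6$. We apply it coordinatewise.

Write the first $kn$ coordinates of $x$ as blocks $x_1,\dots,x_k$, and put $y_j=x_j/\lambda^j$. Define $A_{i0}=1$ and
$$A_{ij}(x)=\prod_{l\le j}a_{il}(y_l),\qquad \Psi_i(x)=\sum_{j=1}^k\lambda^{2j}A_{i,j-1}(x)\,\langle\chi(y_j),s_{ij}\rangle,$$
$$f_i(x)=\tfrac34\Big(\tfrac12\|x\|^2-\Psi_i(x)\Big).$$

We check Assumption 1 by differentiating the $j$th term of $\Psi_i$ twice.

- Two derivatives in block $j$ give a diagonal matrix with entries at most $1/6$ in absolute value. These matrices occupy different blocks for different $j$.
- One derivative in block $j$ and one in an earlier block give entries of size at most $C\lambda/h$.
- Two derivatives in earlier blocks give entries of size at most $Cn\lambda^2/h^2$.

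Hence $\|\nabla^2\Psi_i\|\le\frac16+Cd^2\lambda/h\le\frac13$ for large $C_1$. So $\frac12I\preceq\nabla^2f_i\preceq I$. Since $\chi(0)=0$, we also have $\|\nabla f_i(0)\|\le\lambda\sqrt d\le1$.

*4) A valid combination must use the set $B(x)=\{i:A_{ik}(x)>0\}$.* Suppose that $\|\sum_iw_i\nabla f_i(x)\|\le\epsilon$ for some $w\in\Delta([N])$. Put
$$v_j=\sum_iw_iA_{i,j-1}(x)s_{ij},\qquad \theta_j=\sum_iw_iA_{ij}(x).$$
The terms of $\Psi_i$ with index greater than $j$ contribute at most $Cd^2\lambda^{j+2}/h\le\lambda^{j+1}$ to the gradient in block $j$. Dividing that block of the gradient by $\frac34\lambda^j$ gives
$$\|y_j-\chi'(y_j)\odot v_j\|\le\tfrac43\lambda+\lambda\le\rho,$$
where $\odot$ is the coordinatewise product. Since $\|v_j\|_\infty\le1$, we get $\|y_j\|_\infty\le2$. So every coordinate of $\chi'(y_j)$ is one, and $\|y_j-v_j\|\le\rho$.

Let $z$ be a grid point with $\psi_z(y_j)>0$. By (12), $\langle u(z),v_j\rangle\ge-3\rho\sqrt n$. Define
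$$\theta(z)=\sum_iw_iA_{i,j-1}(x)\,\mathbf 1\big[\langle u(z),s_{ij}\rangle\ge-1/4\big].$$
Splitting the sum that defines $v_j$ according to this indicator gives
$$-3\rho\sqrt n\le\sqrt n\,\theta(z)-\tfrac14\big(\theta_{j-1}-\theta(z)\big).$$
If $\theta_{j-1}\ge24\rho\sqrt n$, this implies $\theta(z)\ge\theta_{j-1}/(10\sqrt n)$.

We have $\theta_0=1$ and $\theta_j=\sum_z\psi_z(y_j)\theta(z)$. By the choice of $\rho$, induction gives $\theta_j\ge(10\sqrt n)^{-j}$ for all $j\le k$. In particular $\theta_k>0$, so $w$ puts positive weight on $B(x)$.

*5) Away from approximate fixed points, $B(x)$ is small.* Suppose that $\|V(y_j)\|_\infty>\rho\delta$ for every $j$. If $\|z-y_j\|_\infty<h$, then
$$\|V(z)-V(y_j)\|\le(1+L_0)h\sqrt n=\frac{\rho\delta}{16\sqrt n}.$$
Hence $V(z)\ne0$ and $\|u(z)-u(y_j)\|\le1/(8\sqrt n)$. Every $i\in B(x)$ therefore satisfies $\langle u(y_j),s_{ij}\rangle\ge-3/8$ for all $j$. By (11), $|B(x)|\le b$.

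*6) The reduction.* Run a correct $T$-round algorithm with every agent $i$ reporting $\nabla f_i$, and let $x$ be its output. This transcript is consistent with any set of at most $b$ agents being faulty.

If the hypothesis of step 5 held, the faulty set could be $B(x)$. Step 4 would then contradict $\epsilon$-validity. So $\|V(y_j)\|_\infty\le\rho\delta$ for some $j$. Clamping is nonexpansive, so the clamped point $\pi(y_j/\rho)$ is a $\delta$-approximate fixed point of $\Phi$.

Simulating one round takes at most $k2^n$ evaluations of $\Phi$, and identifying $j$ takes $k$ more. Since $k2^n\le(8d)^{n-2}$, the cited theorem and (10) give
$$T+1\ge\Big(\frac{c_0}{8d\delta}\Big)^{n-2}\ge2\lambda^{-(n-2)/2}.$$
Thus $T\ge\epsilon^{-(n-2)/(2k+2)}$. Finally, $n\ge3$ implies $n-2\ge d/(4k)$, and $2k+2\le4k$. ∎

### G. Proof of Corollary 1

(i) Apply Theorem 1 with the largest $k$ such that $2\Gamma^{2k}\le N/b$. This $k$ is at least $c\log(N/b)/\log(2\kappa d)$, and the logarithmic factors are absorbed for small $\epsilon$. For the lower bound, apply Theorem 2. Its $k$ is $O(\log(N/b))$, and $d\ge3k$ holds when $2\le N/b\le2^{cd}$ with $c$ small.

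(ii) The first statement is Theorem 1 with $k=\lceil\sqrt d\rceil$. For the second, the parameter $k$ of Theorem 2 is $o(\sqrt d)$. At $\epsilon=(2d)^{-Ck^2}\le1/d$, the lower bound is a power of $1/\epsilon$ whose exponent tends to infinity. It eventually exceeds every fixed polynomial in $d$ and $1/\epsilon$. ∎

## References

[1] L. Su and N. H. Vaidya, "Byzantine multi-agent optimization: Part I," arXiv:1506.04681, 2015.

[2] L. Su and N. H. Vaidya, "Fault-tolerant multi-agent optimization: Part III," arXiv:1509.01864, 2015.

[3] K. Kuwaranancharoen, L. Xin, and S. Sundaram, "Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries," arXiv:2403.06502, 2024.

[4] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

[5] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," *PODC*, 2020.

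[6] S. Liu, N. Gupta, and N. H. Vaidya, "Approximate Byzantine fault-tolerance in distributed optimization," *PODC*, 2021.

[7] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[8] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[9] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[10] H. Mendes, M. Herlihy, N. Vaidya, and V. K. Garg, "Multidimensional agreement in Byzantine systems," *Distributed Computing*, vol. 28, 2015.

[11] J. Greenberg, "Consistent majority rules over compact sets of alternatives," *Econometrica*, vol. 47, 1979.

[12] I. Mizera, "On depth and deep points: A calculus," *Annals of Statistics*, vol. 30, 2002.

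[13] G. Damaskinos, E. M. El Mhamdi, R. Guerraoui, R. Patra, and M. Taziki, "Asynchronous Byzantine machine learning (the case of SGD)," *ICML*, 2018.

[14] G. Malinovsky, P. Richtárik, S. Horváth, and E. Gorbunov, "Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences," *NeurIPS*, 2024.

[15] G. L. Miller and D. R. Sheehy, "Approximate centerpoints with proofs," *Computational Geometry*, vol. 43, 2010.

[16] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," *STOC*, 2004.

[17] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, 1989.

[18] R. Gao, M. Roghani, A. Rubinstein, and A. Saberi, "Hardness of approximate Sperner and applications to envy-free cake cutting," *FOCS*, 2024.

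[19] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Transactions on Programming Languages and Systems*, vol. 4, 1982.

[20] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, 1934.
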